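# The Price of Reallocating Budget in Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When many independent Markov decision processes share a budget, one can divide the budget once, or divide what remains of it at every stage. We ask how much expected value the second practice can lose. We use units in which each process spends at most one in total and the marginal value of budget is at most one. For a single budget $B$, allocated greedily with a fixed tie-breaking order, the worst-case loss from $T$ reallocations is within $1.1T$ of $\sqrt{BT/2\pi}$. It is $\Theta(\sqrt{BT}+T)$ for all $B\ge 1/2$ and $T\ge1$, and reallocation can earn less than spending nothing. We then treat $d$ budgets, assuming bounded reward per process and allowing any optimal allocation that randomizes at most $d$ processes. For fixed $d$, the worst-case loss is $(1+o(1))\sum_k\sqrt{B_kT/2\pi}$ when the total budget exceeds $T$ by a large enough polylogarithmic factor. Neither result assumes non-degeneracy or stationarity.

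## 1 INTRODUCTION

Large resource allocation problems often consist of many small Markov decision processes (MDPs) that interact only through a shared budget [13]. In advertising, for example, each process describes one user. Boutilier and Lu [1] solve each user's MDP as a function of the expected budget available to it, and combine the solutions by *greedy budget allocation (GBA)*. Since the resulting policy meets the budget only in expectation, they also propose *dynamic budget reallocation (DBRA)*, which reruns GBA at each stage on the budget that remains.

Their experiments with DBRA are mixed. It roughly matches the committed allocation on a synthetic MDP, but loses about 10–12% on an MDP built from advertiser data. This suggests a question: *how does the loss depend on the number of times the budget is reallocated?*

The usual stage-by-stage argument charges each reallocation for a fluctuation of order $\sqrt B$, giving $O(T\sqrt B)$. Results for stationary revenue management [3] suggest instead that the worst case should not grow with the number of reallocations. We show that the truth lies between these answers, and we find its leading constant. Throughout, a user's total spend and the marginal value of budget are normalized to be at most one.

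Our first result concerns one budget. The worst-case loss of DBRA, with a fixed tie-breaking order, is $\sqrt{BT/2\pi}\pm O(T)$. By comparison, committing to the first allocation and stopping when the money runs out loses at most $\sqrt{B/2\pi}+3/2$. Reallocation thus multiplies the leading term by $\sqrt T$. The linear term is also necessary: for any $B\ge1/2$, the loss can be arbitrarily close to $T/4$.

Our second and main technical result concerns several budgets. Here there is no greedy order, and a small shock may rearrange the plans of many users. Nevertheless, if rewards are bounded and basic optimal solutions are used, the loss is at most that of separate single-budget problems, up to a factor $1+\varepsilon$ and a polylogarithmic term per stage. Interaction between budgets does not change the leading term of the worst case.

## 2 MDPS WITH BUDGET REALLOCATION

### 2.1 THE MODEL

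There are $M$ users and stages $t=0,\dots,T$, with $T\ge1$. Each user is a finite MDP, and users move independently given their actions. They may be of different types. Rewards may depend on the stage, which covers discounting. Costs are non-negative and undiscounted, and every state has an action of cost zero.

Let $V_i^t(s,b)$ be the largest expected reward that user $i$ can yield from state $s$ at stage $t$ onward, with expected spend at most $b$. This *value function (VF)* is piecewise linear, concave and non-decreasing in $b$ [1]. We assume:

- **(A1)** Each user's total spend is at most 1 on every trajectory.
- **(A2)** Every slope of every $V_i^t(s,\cdot)$ is at most 1.

These assumptions only fix units. If the two maxima are $c$ and $\kappa$, replace $B$ by $B/c$ in our single-budget bounds and multiply them by $\kappa c$.

GBA sorts the segments of positive slope in the users' current VFs by decreasing slope, breaking ties by user index. It funds them in this order until the budget or the segments run out. A user given $b_i$ receives a *plan*, that is, a policy attaining $V_i^t(s_i,b_i)$. Plans randomize independently.

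DBRA runs GBA at every stage on the remaining budget, or on zero if that is negative, and executes the first action of each plan. It therefore makes $T$ reallocations. Its *loss* is the value of the stage-0 allocation minus its own expected total reward. Let $\mathcal L(B,T)$ be the supremum of the loss over all populations, of any size, that satisfy (A1) and (A2).

We write $\mathbb E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ for moments conditional on the history up to the choice of plans at stage $t$. Given that history, the pairs $\omega_i=$ (action of $i$, next state of $i$) are independent. We use one estimate repeatedly.

**Lemma 1.** *Let $\xi$ be a sum of independent mean-zero variables $X_i\in[-1,1]$, with total variance $\sigma^2$. Then $\mathbb E\xi^+\le\sigma/\sqrt{2\pi}+1/2$.*

*Proof.* Assume $\sigma>0$. Goldstein [10] shows that the $L^1$ distance between the distribution functions of $\xi/\sigma$ and a standard normal is at most $\sum_i\mathbb E|X_i|^3/\sigma^3$, which here is at most $1/\sigma$. Hence $\mathbb E|\xi|\le\sigma\sqrt{2/\pi}+1$. Finally, $\mathbb E\xi^+=\mathbb E|\xi|/2$. ∎

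A standard argument, in the spirit of [8], gives our baseline.

**Observation 2.** *There is a policy that never spends more than $B$ and loses at most $\sqrt{B/2\pi}+3/2$.*

*Proof.* Follow the stage-0 plans, executing the actions of each stage one user at a time. At the first unaffordable action, switch everyone to an optimal zero-budget policy. By (A2), the expected reward forgone is at most the expected spend forgone.

Let $C$ be the total spend of the uninterrupted plans. More than $B-1$ has been spent at the switch, so the loss is at most $\mathbb E(C-B)^++1$. Since $C$ is a sum of independent $[0,1]$ variables, $\operatorname{Var}C\le\mathbb EC\le B$, and Lemma 1 applies. ∎

### 2.2 RELATED WORK

**Re-solving.** DBRA is a re-solving, or certainty-equivalent, heuristic. Cooper [7] showed by example that re-solving can reduce revenue. With stationary independent requests, frequent re-solving has bounded loss under non-degeneracy [12]. In general it has the same square-root order of loss as a single solve [3]. Chen and Wang [5] remove non-degeneracy for broad classes of continuous request distributions.

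The closest work is that of Chen [6], who adds an endogenous Markov state. He shows that frequent re-solving can then have linear regret, in contrast with square-root guarantees for infrequent re-solving. So it is already known that frequent re-solving can be very harmful. We determine how harmful it can be for a population of MDPs, as a function of both the budgets and the number of solves.

**Weakly Coupled MDPs.** Reallocating unspent resources goes back to Meuleau et al. [13]. For constraints imposed separately at each stage, Brown and Zhang [2] and Gast, Gaujal and Yan [9] prove that reoptimization loses $O(\sqrt M)$ at a fixed horizon. Our budgets are shared across stages, and our concern is the dependence on the horizon. We know of no earlier tight bound in this setting.

**Techniques.** The single-budget proof adapts the classical $O(\sqrt T)$ bound on the variation of a bounded martingale, whose sharp form is due to Mertens and Zamir [14]. For several budgets, we subtract an affine minorant from a random convex function and exploit the non-negativity of the remainder. Carmon, Livni and Yehudayoff [4] use this idea for one-shot empirical risk minimization. To carry it across stages, we combine it with dyadic chaining, Hájek projection, and a variant of the log-determinant potential used in online learning [11].

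## 3 A SINGLE BUDGET

### 3.1 THE EFFECT OF ONE REALLOCATION

After the transition from stage $t$, the plan of user $i$ has a continuation. We call its expected spend $p_i$ the *promised budget*. DBRA replaces this promise with a new allocation.

Let $x_i^t$ be the amount spent on $i$ before stage $t$, plus its stage-$t$ allocation. Let $\tilde x_i^{t+1}$ be the amount spent before stage $t+1$, plus $p_i$. Both lie in $[0,1]$. Given the history at stage $t$, the $\tilde x_i^{t+1}$ are independent with means $x_i^t$. Define the *shock*
$$\xi_t=\sum_i(\tilde x_i^{t+1}-x_i^t).$$
Reallocation moves no more budget than the shock requires:

**Lemma 3.** *$\sum_i(\tilde x_i^{t+1}-x_i^{t+1})^+\le\xi_t^+$ and $\sum_i(x_i^{t+1}-\tilde x_i^{t+1})^+\le\xi_t^-$.*

*Proof.* For $\lambda>0$, call a policy *$\lambda$-optimal* if it maximizes expected reward minus $\lambda$ times expected spend. The spends of user $i$'s $\lambda$-optimal policies form an interval $[l_i(\lambda),u_i(\lambda)]$. Its endpoints are the total lengths of the VF segments with slope $>\lambda$ and $\ge\lambda$, respectively.

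Say that an allocation $(b_i)$ has *threshold* $(\lambda,m)$ if $b_i=u_i(\lambda)$ for $i<m$, $b_i=l_i(\lambda)$ for $i>m$, and $b_m\in[l_m(\lambda),u_m(\lambda)]$. Every GBA allocation has a threshold. Any two threshold allocations at the same joint state are comparable coordinatewise. For equal $\lambda$ this is immediate, and for $\lambda<\lambda'$ we have $l_i(\lambda)\ge u_i(\lambda')$.

Every continuation of a $\lambda$-optimal plan that is reached with positive probability is $\lambda$-optimal. If the plan has the greatest (or least) spend among such policies, so do its continuations, since otherwise we could substitute a different one. Thus the promises have the same threshold as the stage-$t$ allocation. They are therefore comparable with the stage-$(t+1)$ allocation, and it suffices to compare totals.

The total falls by at most $(\sum_i\tilde x_i^{t+1}-B)^+$ and rises by at most $(B-\sum_i\tilde x_i^{t+1})^+$. There are three cases.

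- If $\sum_ix_i^t=B$, these quantities are $\xi_t^+$ and $\xi_t^-$.
- If $\sum_ix_i^t<B$, all segments were funded. We may take $\lambda$ below every positive slope in the instance, so the promises also fund all segments. There is no rise, and the fall is at most $\xi_t^+$.
- If $\sum_ix_i^t>B$, the budget was already overspent, and all promises and allocations are zero. ∎

### 3.2 AN UPPER BOUND

**Theorem 4.** *$\mathcal L(B,T)\le\sqrt{BT/2\pi}+1.1\,T$.*

*Proof.* Let $U_t$ be the reward collected before stage $t$ plus the value of the stage-$t$ plans. The loss is $U_0-\mathbb EU_T$. Keeping the promises would preserve $U_t$ in expectation. By Lemma 3 and (A2), replacing them costs at most $\xi_t^+$. So the loss is at most
$$S=\sum_{t<T}\mathbb E\xi_t^+.$$

Let $\sigma_t^2=\operatorname{Var}_t\xi_t$ and $\Phi(x)=\sum_ix_i(1-x_i)\ge0$. Independence gives $\mathbb E_t\Phi(\tilde x^{t+1})=\Phi(x^t)-\sigma_t^2$. Each summand of $\Phi$ is 1-Lipschitz, so Lemma 3 gives $\Phi(x^{t+1})\le\Phi(\tilde x^{t+1})+|\xi_t|$. Since $\Phi(x^0)\le B$ and $\mathbb E|\xi_t|=2\mathbb E\xi_t^+$, summing over $t$ yields
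$$\sum_{t<T}\mathbb E\sigma_t^2\le B+2S.$$
By Lemma 1 and Cauchy–Schwarz, $S\le\sqrt{T(B+2S)/2\pi}+T/2$. Solving for $S$,
$$S\le\frac T2+\frac T{2\pi}+\sqrt{\frac{BT}{2\pi}+\frac{T^2}{2\pi}+\frac{T^2}{4\pi^2}}\le\sqrt{\frac{BT}{2\pi}}+1.1\,T.\qquad∎$$

### 3.3 TWO UNFAVORABLE POPULATIONS

Both constructions use a parameter $\delta\in(0,1/4)$ that tends to zero. Each is built for a particular budget. To accommodate an additional amount $\beta>0$, add $\lceil\beta\rceil$ users who can be served only at stage 0, each with cost and reward $\beta/\lceil\beta\rceil$. GBA funds them first, and the loss is unchanged.

**Wasting Every Surplus.** Let $\mu$ and $n$ be positive integers, and let $B=\mu T$. For each $t=1,\dots,T$ there are two groups of users, who can be served only at stage $t$ and at cost 1.

- There are $\mu n$ *prospects*. On entering stage $t$, each becomes interested with probability $1/n$. Serving an interested prospect yields $1-\delta2^{-t}$. The others cannot be served.
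- There are $\mu$ *fillers*. Serving one yields $\delta2^{-t}$.

The stage-0 allocation funds all prospects and is worth at least $(1-\delta)\mu T$.

Suppose that $\mu(T-t+1)$ remains at stage $t\ge1$, and that $N_t$ prospects are interested. GBA first reserves $\mu(T-t)$ for later prospects, whose slopes are highest. It then serves $\min(N_t,\mu)$ current prospects and $(\mu-N_t)^+$ current fillers. Exactly $\mu$ is spent, so by induction this describes every stage. The loss is at least
$$T\,\mathbb E(\mu-N_1)^+-2\delta\mu T.$$

As $n\to\infty$, $N_1$ converges to a Poisson variable with mean $\mu$. By Stirling's bound,
$$\mathbb E(\mu-N_1)^+\to\frac{\mu^{\mu+1}e^{-\mu}}{\mu!}\ge\sqrt{\frac\mu{2\pi}}\,e^{-1/(12\mu)}\ge\frac{\sqrt\mu-1/12}{\sqrt{2\pi}}.$$
For general $B\ge T$, take $\mu=\lfloor B/T\rfloor$, so that $\sqrt\mu\ge\sqrt{B/T}-1$. This proves the following bound, which is trivial for $B<T$.

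**Proposition 5.** *$\mathcal L(B,T)\ge\sqrt{BT/2\pi}-T/2$.*

DBRA never randomizes in this example. Ties play no role either, since the rewards within each group can be perturbed to be distinct.

**Promising the Same Budget Repeatedly.** Plans under an expected constraint need not be time-consistent [15], and this effect can be repeated at every stage. Let $B=1/2$. User $\tau\in\{0,\dots,T-1\}$ is idle until stage $\tau$, when there are two free actions.

- *Settling* yields $1/2-\delta2^{-\tau}$, and the user leaves.
- *Courting* yields nothing. The user becomes *ready* with probability $1/2$ and otherwise leaves.

A user who is ready at stage $t$ can be *served*, at cost 1 and for reward $1-\delta2^{-t}$, and then leaves. Alternatively we can *wait* for free, in which case the user stays ready with probability $1/2$ and otherwise leaves.

Serving a ready user after $k$ waits has expected spend $x=2^{-k}$ and value $x-\delta2^{-t}x^2$. These points lie on a strictly concave curve, so all of them are vertices of the VF, whose slopes on $[0,1]$ lie in $[1-2\delta,1]$. For $t<T$, the unique optimal plan with budget $1/2$ is therefore to wait once and then serve.

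Up to stage $\tau$, the VF of user $\tau$ has a single increasing segment, from settling to courting and then serving at once. It has length $1/2$ and slope $\frac32\delta2^{-\tau}<1-2\delta$.

Now consider a stage $t<T$. If a user is ready, that user receives the whole budget and waits, while user $t$ settles. Otherwise user $t$ receives the whole budget and is courted. In both cases nothing is spent, and one user is ready at the next stage with probability $1/2$.

Thus $(T+1)/2$ users are courted in expectation, each forgoing at least $1/2-\delta$. Stage $T$ recovers at most $1/4$. DBRA earns at least $T/4-\delta(T+1)/2$ less than the policy that settles with everyone and spends nothing. We obtain:

**Proposition 6.** *For $B\ge1/2$, $\mathcal L(B,T)\ge T/4$. If also $T\ge4B$, there is a population on which DBRA earns less than the optimal zero-budget policy.*

The second claim holds because the added stage-0 users contribute only $B-1/2$. Combining the three bounds gives:

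**Theorem 7.** *For all $B\ge 0$ and $T\ge1$, $\;|\mathcal L(B,T)-\sqrt{BT/2\pi}|\le1.1\,T$. For $B\ge1/2$, $\;\mathcal L(B,T)=\Theta(\sqrt{BT}+T)$, with absolute constants.*

With discounted rewards and undiscounted spend, as used in [1], the effective horizon takes the place of $T$.

**Corollary 8.** *Assume (A1), and that the slopes of $V_i^t$ are at most $\gamma^t$, where $\gamma<1$. Let $T_\gamma=1/(1-\gamma)$. At every horizon, the loss is at most $\sqrt{BT_\gamma/2\pi}+1.1\,T_\gamma$. For $\gamma,B\ge1/2$, the worst case over all horizons is of this order.*

*Proof.* The loss is now at most $\sum_{t<T}\gamma^t\mathbb E\xi_t^+$. This is the expectation of the sum $S$ truncated after an independent geometric number of terms, with mean $T_\gamma$. The proof of Theorem 4 bounds every such partial sum, and Jensen's inequality gives the upper bound. For the lower bound, take the populations above with $T=\lfloor T_\gamma\rfloor$ and multiply all rewards by $\gamma^T\ge1/4$. ∎

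## 4 SEVERAL BUDGETS

Costs are now vectors in $\mathbb R_+^d$, and the budget is $B=(B_1,\dots,B_d)$. We impose (A1) on each resource, and read (A2) as
$$V_i^t(s,b')-V_i^t(s,b)\le\|(b'-b)^+\|_1\qquad\text{for all } b,b'\ge0.$$
We add one assumption:

- **(A3)** Each user's total reward lies in an interval of length $\rho$, where $\rho\ge1$.

With remaining budget $b$, DBRA chooses plans that maximize total expected reward subject to total expected spend at most $b^+$. We require that at most $d$ of the plans be randomized. Every basic solution has this form, because each user's reward–spend vectors form a polytope whose vertices come from deterministic policies, and only $d$ constraints link the polytopes. The choice among such solutions may depend on the history in any way.

Under this rule, realized and planned total spend on resource $k$ never exceed $B_k+d$. Indeed, while $b_k>0$, the deterministic plans spend at most $b_k$ in the current stage and the others at most $d$. Once $b_k\le0$, no more of that resource is spent.

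Let $C_{ik}$ be the total amount of resource $k$ that DBRA spends on user $i$. Define the *spend variance*
$$v_k=\sum_i\operatorname{Var}C_{ik}\le\sum_i\mathbb EC_{ik}\le B_k+d,$$
and set
$$D=\rho+d,\qquad\bar B=\sum_k(B_k+d),\qquad\Lambda=\ln(5D\bar B),\qquad J=\lceil\log_2T\rceil.$$

**Theorem 9.** *Assume (A1)–(A3), and that at most $d$ plans are randomized at each stage. For every $\varepsilon\in(0,1]$, the loss of DBRA is at most*
$$(1+\varepsilon)\sum_{k=1}^d\sqrt{\frac{v_kT}{2\pi}}+\frac{50}{\varepsilon}\,d^2D\Lambda^2(J+1)^2\,T.$$

**Corollary 10.** *Fix $d$ and $\rho$, and let $\|B\|_1\to\infty$ with $T=o(\|B\|_1/\log^8\|B\|_1)$. For every such rule for choosing plans, the worst-case loss under (A1)–(A3) is $(1+o(1))\sum_k\sqrt{B_kT/2\pi}$.*

*Proof.* For the upper bound, let $\varepsilon\to0$ slowly in Theorem 9. For the lower bound, give each resource its own copy of the population of Proposition 5, perturbed to remove ties. The losses add. ∎

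The rest of this section proves Theorem 9. Lemma 3 is no longer available, so we do not track how the plans move. Instead, we compare each user's current options with the conditional expectation of what DBRA eventually does to that user.

### 4.1 PRICES AND GAPS

Represent a plan by $z=(z_0,z_1,\dots,z_d)$, its expected total reward and spends, *including those already realized*. For prices $\lambda\in[0,1]^d$, write $z[\lambda]=z_0-\sum_k\lambda_kz_k$. For a given user, all such numbers lie in one interval of length $D$.

Let $y_i^t$ be DBRA's plan for user $i$ at stage $t$. Let $L_i^t(\lambda)$ be the maximum of $z[\lambda]$ over all plans then available to that user. Define
$$G_t(\lambda)=\sum_iL_i^t(\lambda)+\lambda\cdot B,\qquad W_t=\min_{\lambda\in[0,1]^d}G_t(\lambda).$$
By the minimax theorem, $W_t$ is the maximum over joint plans of total expected reward minus the penalty $\|(\text{total expected spend}-B)^+\|_1$.

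DBRA's plans attain this maximum. To see this, let $F(c)$ be the best total future reward with future expected spend at most $c$. The function $F$ inherits (A2), since a cut in the total can be distributed among the users. If $b$ remains, a joint plan with future spend $c$ has penalized future value at most
$$F(b^+)+\|(c-b^+)^+\|_1-\|(c-b)^+\|_1=F(b^+)-\|b^-\|_1,$$
and DBRA achieves the right side. Consequently,
$$\sum_iy_i^t[\lambda]+\lambda\cdot B\ge W_t\qquad\text{for all }\lambda.\tag{1}$$
Moreover, $W_0$ is the value of the stage-0 allocation, and $\mathbb EW_T$ is at most DBRA's expected reward. So the loss is at most
$$R=W_0-\mathbb EW_T.$$

Bellman's principle gives
$$y_i^t[\lambda]\le\mathbb E_tL_i^{t+1}(\lambda)\le L_i^t(\lambda).\tag{2}$$
Hence $G_t(\lambda)$ and $W_t$ are supermartingales. For $t\le w\le T$, put
$$h_{t,w}=W_t-\mathbb E_tW_w,$$
and for $t<T$ put
$$g_t(\lambda)=\mathbb E_tG_{t+1}(\lambda)-W_t.$$
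The quantity $h_{t,w}$ is non-negative, non-decreasing in $w$, and a supermartingale in $t$. By (1) and (2), $g_t\ge0$, and $g_t$ vanishes at any minimizer of $G_t$.

For stages $u\le w$, define the *gap*
$$\Gamma_i^{u,w}(\lambda)=L_i^u(\lambda)-\mathbb E_uy_i^w[\lambda].$$

**Lemma 11.** *For $t<u\le w$, we have $0\le\Gamma_i^{u,w}(\lambda)\le D$ and $\sum_i\mathbb E_t\Gamma_i^{u,w}(\lambda)\le g_t(\lambda)+h_{t,w}$.*

*Proof.* By (2), $\mathbb E_uy_i^w[\lambda]\le\mathbb E_uL_i^w(\lambda)\le L_i^u(\lambda)$, and these numbers lie in an interval of length $D$. By (1), the sum is at most $\mathbb E_tG_u(\lambda)-\mathbb E_tW_w$. Finally, $\mathbb E_tG_u(\lambda)\le\mathbb E_tG_{t+1}(\lambda)$. ∎

### 4.2 THE VARIANCE OF THE GAPS

The prices that matter can change from stage to stage, so we need variance bounds that hold at all prices at once. We first treat one block of stages.

**Lemma 12.** *Fix stages $q<u\le w$, and let $m_i=y_i^u-\mathbb E_uy_i^w$. For $q\le t<u$ there are $e_t\ge0$, determined by the history at stage $t$, such that for all $\lambda$,*
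$$\sum_i\operatorname{Var}_t\big(\mathbb E_{t+1}m_i[\lambda]\big)\le2Dg_t(\lambda)+3De_t,$$
*and $\sum_{t=q}^{u-1}\mathbb Ee_t\le(d+1)\Lambda\,(1+\mathbb Eh_{q,w})$.*

*Proof.* Define the $(d+1)\times(d+1)$ matrices
$$Q_t=\sum_i\operatorname{Cov}_tm_i,\qquad\Delta_t=\sum_i\operatorname{Cov}_t(\mathbb E_{t+1}m_i).$$
The law of total covariance gives $Q_t=\Delta_t+\mathbb E_tQ_{t+1}$.

Let $\theta=(1,-\lambda)$. Since $m_i[\lambda]=\Gamma_i^{u,w}(\lambda)-\Gamma_i^{u,u}(\lambda)$, its square is at most $D$ times the sum of these two gaps. Lemma 11 gives
$$\theta^\top Q_t\theta\le\sum_i\mathbb E_t\,m_i[\lambda]^2\le2D\big(g_t(\lambda)+h_{t,w}\big).\tag{3}$$

Set $H_t=1+h_{t,w}$, $A_t=H_tI+Q_t$, $\alpha_t=\operatorname{tr}(A_t^{-1}\Delta_t)$ and $e_t=\alpha_tH_t$. In the semidefinite order, $\Delta_t\preceq A_t$ and $\Delta_t\preceq\alpha_tA_t$. Using (3) and $\|\theta\|_2^2\le d+1\le D$, we get
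$$\theta^\top\Delta_t\theta\le\min(1,\alpha_t)\big(2Dg_t(\lambda)+3DH_t\big).$$
This proves the first claim.

For the second, consider the potential
$$\Psi(H,Q)=H\ln\det(I+Q/H),\qquad H>0,\ Q\succeq0.$$
It is non-negative and non-decreasing in $H$. It is jointly concave, being the perspective of a concave function. Its gradient in $Q$ is $H(HI+Q)^{-1}$. Since $\mathbb E_tH_{t+1}\le H_t$,
$$\mathbb E_t\Psi(H_{t+1},Q_{t+1})\le\Psi(H_t,Q_t-\Delta_t)\le\Psi(H_t,Q_t)-e_t.$$
Hence $\sum_t\mathbb Ee_t\le\mathbb E\Psi(H_q,Q_q)$.

It remains to bound $Q_q$. Each spend coordinate $m_{ik}$ is a difference of two numbers in $[0,1]$, so its square is at most their sum. Thus $\sum_i\sum_{k\ge1}m_{ik}^2\le2\bar B$. For the reward coordinate,
$$m_{i0}^2\le2m_i[\lambda]^2+2d\sum_{k\ge1}m_{ik}^2.$$
Take $\lambda$ to minimize $G_q$, so that $g_q(\lambda)=0$, and apply (3):
$$\operatorname{tr}Q_q\le4Dh_{q,w}+(4d+2)\bar B\le4D\bar BH_q.$$
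Therefore $\Psi(H_q,Q_q)\le(d+1)\Lambda H_q$. ∎

Applying Lemma 11 with $w=T$ at every stage would charge each stage for the whole remaining loss. By using dyadic blocks, we charge each unit of loss only twice per scale. Let
$$P=6(d+1)D\Lambda(J+1)^2.$$

**Lemma 13.** *For $t<T$ there are $f_t\ge0$, determined by the history at stage $t$, such that for all $\lambda$,*
$$\sum_i\operatorname{Var}_t\Gamma_i^{t+1,T}(\lambda)\le Pg_t(\lambda)+f_t,$$
*and $\sum_{t<T}\mathbb Ef_t\le P(T+R)$.*

*Proof.* For $0\le j\le J$, let $u_j=\min\{T,\,2^j(\lfloor t/2^j\rfloor+1)\}$. Then $t+1=u_0\le\dots\le u_J=T$, and
$$\Gamma_i^{t+1,T}(\lambda)=\Gamma_i^{t+1,t+1}(\lambda)+\sum_{j<J}\mathbb E_{t+1}\big(y_i^{u_j}-y_i^{u_{j+1}}\big)[\lambda].\tag{4}$$
By Lemma 11, the variances of the first term sum over $i$ to at most $D(g_t(\lambda)+h_{t,t+1})$.

For each $j<J$, divide $\{0,\dots,T-1\}$ into consecutive blocks of length $2^j$, the last possibly shorter. Both $u_j$ and $u_{j+1}$ are constant on a block. Apply Lemma 12 to each block, with $q$ its first stage, $u=u_j$ and $w=u_{j+1}$. This bounds the variances of the $j$th summand of (4), with variables $e_{t,j}$.

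Each interval $[q,w)$ lies within a block of the next scale, so each stage belongs to at most two of these intervals. The terms $\mathbb Eh_{q,w}$ therefore sum to at most $2R$. There are at most $T$ blocks, so
$$\sum_{t<T}\mathbb Ee_{t,j}\le(d+1)\Lambda(T+2R).$$

The variance of a sum of $J+1$ terms is at most $J+1$ times the sum of their variances. So the first claim holds with
$$f_t=(J+1)D\Big(h_{t,t+1}+3\sum_{j<J}e_{t,j}\Big),$$
the coefficient of $g_t$ being $(J+1)(2J+1)D\le P$. Since $\sum_t\mathbb Eh_{t,t+1}=R$,
$$\sum_{t<T}\mathbb Ef_t\le(J+1)D\big(R+3J(d+1)\Lambda(T+2R)\big)\le P(T+R).\qquad∎$$

### 4.3 PROOF OF THEOREM 9

Fix $t<T$. The gaps of different users are dependent, because later allocations couple them. We restore independence by conditioning each gap on that user's own transition. Let
$$\hat y_i=\mathbb E_t[y_i^T\mid\omega_i],\qquad X_i(\lambda)=L_i^{t+1}(\lambda)-\hat y_i[\lambda].$$
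Given the history, $L_i^{t+1}$ depends only on $\omega_i$, so $X_i(\lambda)=\mathbb E_t[\Gamma_i^{t+1,T}(\lambda)\mid\omega_i]$. The $X_i(\lambda)$ are thus conditionally independent and lie in $[0,D]$. Conditional expectation cannot increase variance, so they obey the bound of Lemma 13.

Put
$$Z(\lambda)=\sum_i\big(X_i(\lambda)-\mathbb E_tX_i(\lambda)\big),\qquad\zeta=\sum_i(\hat y_i-\mathbb E_t\hat y_i).$$
Then
$$G_{t+1}(\lambda)-W_t=g_t(\lambda)+Z(\lambda)+\zeta[\lambda].$$

Let $\mathcal N$ be the grid in $[0,1]^d$ with spacing $1/\lceil\bar B\rceil$, so that $\ln|\mathcal N|\le d\Lambda$. Each $L_i^{t+1}$ is non-increasing in the prices. Rounding $\lambda$ up to the grid therefore raises $G_{t+1}$ by at most 1. Hence
$$W_t-W_{t+1}\le1+\max_{\lambda\in\mathcal N}\big(-g_t(\lambda)-Z(\lambda)\big)-\zeta_0+\sum_{k=1}^d\zeta_k^+.\tag{5}$$

**The Nonlinear Term.** Let $\beta=\varepsilon/(2P)$, so that $\beta D\le1$ and $\beta P\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, together with independence and Lemma 13, gives
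$$\mathbb E_te^{-\beta(g_t(\lambda)+Z(\lambda))}\le e^{-\beta g_t(\lambda)+\beta^2(Pg_t(\lambda)+f_t)}\le e^{\beta^2f_t}.$$
Sum over $\mathcal N$ and apply Jensen's inequality. The maximum in (5) then has conditional expectation at most $\beta f_t+d\Lambda/\beta$.

**The Linear Term.** We have $\mathbb E_t\zeta_0=0$. For $k\ge1$, let $\sigma_{t,k}^2=\operatorname{Var}_t\zeta_k$. Lemma 1 gives $\mathbb E_t\zeta_k^+\le\sigma_{t,k}/\sqrt{2\pi}+1/2$. The $k$th coordinate of $y_i^T$ is $\mathbb E_TC_{ik}$, so
$$\sigma_{t,k}^2\le\sum_i\operatorname{Var}_t(\mathbb E_{t+1}C_{ik}).$$
By orthogonality of martingale increments, $\sum_t\mathbb E\sigma_{t,k}^2\le v_k$. Hence $\sum_t\mathbb E\sigma_{t,k}\le\sqrt{v_kT}$.

**Summation.** Taking expectations in (5) and summing over $t$,
$$R\le\sum_k\sqrt{\frac{v_kT}{2\pi}}+T\Big(1+\frac d2+\frac{2d\Lambda P}\varepsilon\Big)+\frac\varepsilon2(T+R).$$
Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$,
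$$R\le(1+\varepsilon)\sum_k\sqrt{\frac{v_kT}{2\pi}}+T\Big(3+d+\frac{4d\Lambda P}\varepsilon\Big).$$
Finally, $4d\Lambda P\le48d^2D\Lambda^2(J+1)^2$ and $3+d\le d^2D\Lambda^2$. ∎

## 5 CONCLUDING REMARKS

A committed policy lets early surpluses offset later shortfalls, and pays only for its net excess. Reallocation can pay for every shortfall while wasting every surplus. For one budget, this changes the leading term of the worst-case bound from $\sqrt{B/2\pi}$ to $\sqrt{BT/2\pi}$. In the regime of Corollary 10, several interacting budgets are asymptotically no worse than separate ones.

These are worst-case results. They do not say that reallocation hurts on typical populations, nor do they identify the cause of the losses measured in [1]. We leave open whether the logarithmic factors in Theorem 9 can be removed, and how its remainder must depend on $d$.
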